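\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Reordering Open Games: From Prefix Codes to Cube Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider open Gale--Stewart games over a finite alphabet that are decided after $n\ge2$ rounds and satisfy Kraizberg's prefix code condition. This condition was proposed as a criterion for the first player to win a game of minimal size. We observe that it is not sufficient, because it ignores the order of the rounds, and we ask what it guarantees when the first player may choose that order. For all sufficiently large $n$, we show that $(n-1)!+1$ strategies, each with its own order, reach every position of a minimal-size set satisfying the condition. Over large alphabets this number cannot be lowered. It follows that, for large $n$, every tiling of $\mathbb R^n$ by translates of the unit cube is contained in the union of $(n-1)!+1$ layered tilings, which is again optimal. If the condition holds with an arbitrary Kraft sum $K$, then in a suitable order the first player beats a uniformly random opponent with probability at least $(800nK)^{-(n-1)}$. The exponent of $K$ is best possible.
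\end{abstract}

\section{Introduction}

In a Gale--Stewart game, two players build an infinite sequence over an alphabet $\A$. In each \emph{round}, Player~1 chooses an action and Player~2 chooses a reply. Player~1 wins if the sequence belongs to a set fixed in advance. When this set is open, she wins by reaching one of a given set $Z$ of finite positions, and one of the players has a winning strategy~\cite{GS}.

Kraizberg~\cite{Kr} looked for a way to tell which player this is. He encodes a position by adding to each reply a function of the action just before it. A choice $x$ of these functions turns $Z$ into a set of words $C_x(Z)$. Theorems~3.4 and~3.5 of~\cite{Kr} state that, when $Z$ has minimal size, Player~1 wins exactly when every $C_x(Z)$ is a maximal prefix code.

The condition is necessary, and this is the direction on which the algebraic criteria of~\cite{Kr} rest. It is not sufficient. For positions of a common length, permuting the rounds preserves the condition, but it can change the winner. Example~\ref{ex:two} shows this with four positions. One is therefore led to the following question.

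\begin{quote}
\emph{If $Z$ satisfies the prefix code condition, how close is Player~1 to winning once she is allowed to choose the order of the rounds?}
\end{quote}

We measure this in two ways: by the number of strategies she needs in order to reach all of $Z$, and by her chance of beating an opponent who replies at random. It is not obvious that either can be controlled independently of the alphabet. Our main result is that, for minimal-size sets and a sufficiently large number $n$ of rounds, the worst case of the first quantity is exactly $(n-1)!+1$. We bound the second quantity for sets of any size, with the optimal power of the Kraft sum.

The minimal-size sets that satisfy the condition turn out to be known under other names. They encode periodic tilings of $\mathbb R^n$ by unit cubes, in the manner used in work on Keller's conjecture~\cite{Ke,LS,KP}. They are also the graphs of the \emph{process functions} studied in the theory of indefinite causal order~\cite{BW,DS,LSK}. It is known there that two rounds can always be put in a winning order, and that three rounds sometimes cannot, even adaptively. The closest work we know is that of Leitherer et al.~\cite{LSK}, who characterize the classes of processes with fixed, adaptive and indefinite order. We know of no earlier determination of how many fixed-order processes are needed to cover a general one.

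In geometric language, a strategy is a tiling built layer by layer. General cube tilings can look very different: for $n\ge10$ there are tilings in which no two cubes share a facet~\cite{LS}. Our result shows that every cube tiling nevertheless splits into boundedly many parts of layered tilings, and it gives the best bound in high dimensions.

\medskip

Section~\ref{sec:prelim} contains the definitions and the statements. Section~\ref{sec:keller} translates the prefix code condition into a condition on pairs of positions. Section~\ref{sec:thresholds} recalls the theorem of Park and Pham, which is applied in Section~\ref{sec:cover} to prove the covering theorem. Section~\ref{sec:random} treats the random opponent. In Section~\ref{sec:further} we let Player~1 choose the order during the play.

\section{Preliminary Results for Reordered Games}\label{sec:prelim}

\subsection{Definitions and Main Results}

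Let $\A=\mathbb Z/k\mathbb Z$ with $k\ge2$, and let $[n]=\{1,\dots,n\}$. We write a position after $n$ rounds as
\[
p=\langle a_1,b_1,\dots,a_n,b_n\rangle\in\A^{2n},
\]
where $a_i=a_i(p)$ is the \emph{action} of Player~1 and $b_i=b_i(p)$ is the \emph{reply} of Player~2. A set $Z\subseteq\A^{2n}$ defines the open game in which Player~1 wins if the position after $n$ rounds lies in $Z$. The \emph{Kraft sum} of $Z$ is $K(Z)=|Z|/k^n$. As in~\cite{Kr}, we say that $Z$ is \emph{minimal-size} if $K(Z)=1$.

For a sequence $x=(x_1,\dots,x_n)$ of functions $\A\to\A$, put
\[
c_x(p)=\langle x_1(a_1)+b_1,\dots,x_n(a_n)+b_n\rangle,\qquad C_x(Z)=\{c_x(p):p\in Z\}.
\]

\begin{definition}
A set $Z\subseteq\A^{2n}$ is \emph{complete} if $C_x(Z)$ is a maximal prefix code for every $x$. Since all its words have length $n$, this means that $C_x(Z)=\A^n$ for every $x$.
\end{definition}

In particular, a complete set has $K(Z)\ge1$.

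An \emph{order} is a listing $\pi=(\pi(1),\dots,\pi(n))$ of the rounds. When the game is played in the order $\pi$, the players choose $a_{\pi(1)},b_{\pi(1)},a_{\pi(2)},b_{\pi(2)},\dots$ in turn. A strategy $s$ of Player~1 gives each action as a function of the replies already made. Let $Z(\pi,s)\subseteq\A^{2n}$ be its set of outcomes. It contains one position for each of the $k^n$ vectors of replies.

\begin{definition}
The \emph{covering number} $\cov(Z)$ is the least number of sets of the form $Z(\pi,s)$ whose union contains $Z$. The \emph{value} of $Z$ is
\[
\val(Z)=\max_{\pi,s}\frac{|Z\cap Z(\pi,s)|}{k^n}.
\]
\end{definition}

Thus $\val(Z)$ is Player~1's best probability of winning against independent uniform replies, when she chooses the order beforehand. Randomizing her strategy does not increase this probability. For a minimal-size set we have $\val(Z)\ge1/\cov(Z)$, and $\cov(Z)=1$ exactly when she has a winning strategy in some order.

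\begin{theorem}\label{thm:cover}
There is an absolute constant $n_0$ for which the following holds.
\begin{enumerate}
\item[(i)] Over every finite alphabet, every complete minimal-size set $Z\subseteq\A^{2n}$ has $\cov(Z)\le n!$. If $n\ge n_0$, then
\[
\cov(Z)\le(n-1)!+1 .
\]
\item[(ii)] For every $n\ge3$ and $\varepsilon>0$ there are a finite alphabet $\A$ and a complete minimal-size set $Z\subseteq\A^{2n}$ with
\[
\cov(Z)\ge(n-1)!+1\qquad\text{and}\qquad\val(Z)\le\frac1{(n-1)!}+\varepsilon .
\]
\end{enumerate}
\end{theorem}

Call $\Lambda\subseteq\mathbb R^n$ a \emph{cube tiling} if the cubes $t+[0,1)^n$, $t\in\Lambda$, partition $\mathbb R^n$. A cube tiling is \emph{layered} if, after a permutation of the coordinates, it has the form
\[
\{t\in\mathbb R^n: t_j\in g_j(t_1,\dots,t_{j-1})+\mathbb Z\text{ for all }j\in[n]\}
\]
for some real-valued functions $g_j$, where $g_1$ is a constant.

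\begin{corollary}\label{cor:tiling}
For $n\ge n_0$, every cube tiling of $\mathbb R^n$ is contained in the union of $(n-1)!+1$ layered tilings. For every $n\ge3$, some periodic cube tiling of $\mathbb R^n$ is not contained in the union of $(n-1)!$ layered tilings.
\end{corollary}

The next theorem drops the assumption of minimal size.

\begin{theorem}\label{thm:kraft}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Over every finite alphabet, every complete set $Z\subseteq\A^{2n}$ has
\[
\val(Z)\ge\bigl(800\,n\,K(Z)\bigr)^{-(n-1)}.
\]
\item[(ii)] There is a constant $C_n$ such that, for every sufficiently large $K$, some complete set $Z\subseteq\A^{2n}$ over some finite alphabet has $K(Z)\le K$ and $\val(Z)\le C_n(\ln K)^nK^{-(n-1)}$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:cover}(ii), the factor $n$ inside the bracket in (i) cannot be replaced by $o(n)$. When the alphabet is small compared with $n$, the following bound is stronger than the one given by Theorem~\ref{thm:cover}.

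\begin{theorem}\label{thm:small}
For $n\ge3$, every complete minimal-size set $Z\subseteq\A^{2n}$ has $\val(Z)\ge k^{-(1-1/e)n}$.
\end{theorem}

\subsection{A Simple Example and a Reduction}

\begin{example}\label{ex:two}
Let $k=2$ and
\[
Z=\{\langle0,0,0,0\rangle,\ \langle0,1,0,0\rangle,\ \langle1,0,0,1\rangle,\ \langle1,1,0,1\rangle\}.
\]
These are the positions with $a_1=b_2$ and $a_2=0$, and $Z$ is minimal-size. For every $x$, the map $(b_1,b_2)\mapsto\langle x_1(b_2)+b_1,\,x_2(0)+b_2\rangle$ is a bijection, so $Z$ is complete. Yet Player~2 wins by replying $b_2\ne a_1$.
\end{example}

The argument for sufficiency in~\cite{Kr} assumes that a codeword extending $c_x(p)$ comes from a position extending $p$, and this fails here. More generally, the equations $a_i=b_{i+1}$ for $i<n$ and $a_n=0$ define a complete minimal-size set on which Player~1, in the original order, beats the random opponent with probability only $k^{-(n-1)}$. So without reordering there is no bound independent of the alphabet.

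\begin{remark}
The sets in~\cite{Kr} may contain positions of different lengths, and a position with $j$ replies contributes $k^{-j}$ to the Kraft sum. Suppose that $Z$ is such a set, with lengths at most $2n$, and that every $C_x(Z)$ is a maximal prefix code. Replace each position by all its extensions to length $2n$ in which the added actions of Player~1 are $0$. This does not enlarge the winning set or the Kraft sum. It replaces each codeword by all its extensions to length $n$, so the new set is complete. Our results therefore apply to finite sets of mixed lengths after this padding.
\end{remark}

\section{Characterization via Keller Sets}\label{sec:keller}

A \emph{cell} is a pair $(i,a)$ consisting of a round and an action. A position $p$ \emph{uses} the $n$ cells $(i,a_i(p))$. A \emph{table} $y$ assigns a reply $y(i,a)$ to each cell, and $p$ \emph{matches} $y$ if $y(i,a_i(p))=b_i(p)$ for all $i$. A table is a strategy of Player~2 that looks only at the number of the round and at the last action.

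\begin{definition}
Two positions are \emph{separated} in round $i$ if they have the same action and different replies in that round. A set of positions is a \emph{Keller set} if any two distinct members are separated in some round. It is \emph{$\pi$-ordered} if any two distinct members are separated in the first round, according to $\pi$, in which they differ. It is \emph{ordered} if it is $\pi$-ordered for some $\pi$.
\end{definition}

The second assertion of the next lemma is known for process functions; see \cite{DS} and \cite[Theorem~2]{LSK}.

\begin{lemma}\label{lem:keller}
A set $Z\subseteq\A^{2n}$ is complete if and only if every table is matched by a member of $Z$. A minimal-size set is complete if and only if it is a Keller set.
\end{lemma}

\begin{proof}
We have $c_x(p)=\langle c_1,\dots,c_n\rangle$ exactly when $p$ matches the table $y(i,a)=c_i-x_i(a)$, and every table has this form. This gives the first assertion.

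Each position matches a fraction $k^{-n}$ of the tables. Hence $k^n$ positions match all the tables if and only if no two of them match a common table. Two positions match a common table exactly when they are separated in no round.
\end{proof}

A set is $\pi$-ordered exactly when, on that set, each action $a_{\pi(j)}$ is determined by the entries in the rounds $\pi(1),\dots,\pi(j-1)$. Extending these functions arbitrarily, we see that the $\pi$-ordered sets are the subsets of the sets $Z(\pi,s)$. Hence $\cov(Z)$ is the least number of ordered sets whose union is $Z$.

This description, like the definition of a Keller set, makes sense when actions and replies come from arbitrary sets. We use it in that generality from now on. Note that $\cov$ is monotone and subadditive.

We will often use the following observation. If we take the members of a Keller set that have prescribed actions and replies in some rounds, and delete those rounds, we get a Keller set on the remaining rounds.

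For a set $G$ of cells in distinct rounds, let $P_G$ be the set of members of $P$ that use every cell of $G$. The proof below is a version of the branching argument of Erd\H os and Lov\'asz~\cite{EL}.

\begin{lemma}\label{lem:factorial}
If $P$ is a Keller set on $n$ rounds, then $\cov(P_G)\le(n-|G|)!$.
\end{lemma}

\begin{proof}
We first show, by induction on the number of rounds, that every Keller set $Q$ is a union of sets $S_\pi$, one for each order $\pi$, such that $S_\pi$ is $\pi$-ordered. This is trivial if there are no rounds or if $Q$ is empty. Otherwise fix $q\in Q$. Every member of $Q$ shares a cell with $q$. For each round $i$ and reply $b$, apply the induction hypothesis to the members with $(a_i,b_i)=(a_i(q),b)$. This gives a piece $S^{i,b}_{\pi'}$ for each order $\pi'$ of the other rounds. The set $\bigcup_bS^{i,b}_{\pi'}$ is $(i,\pi')$-ordered, since members with different $b$ are separated in round $i$. These sets cover $Q$.

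Now split $P_G$ according to the replies in the rounds of $G$, and decompose each part in this way on the remaining $n-|G|$ rounds. For each order $\pi'$ of those rounds, take the union of the pieces indexed by $\pi'$. It is ordered, with the rounds of $G$ first and the others in the order $\pi'$.
\end{proof}

\section{Introduction to Expectation Thresholds}\label{sec:thresholds}

Let $V$ be a finite set. A \emph{$\theta$-random} subset of $V$ contains each element independently with probability $\theta$. A family $\G$ of subsets of $V$ \emph{generates} a family $\F$ if every member of $\F$ contains a member of $\G$. We use the Kahn--Kalai conjecture, proved by Park and Pham~\cite{PP}, in the following form.

\begin{theorem}\label{thm:PP}
There is an absolute constant $L\ge1$ with the following property. Let $n\ge2$, and let $\F$ be a nonempty family of nonempty subsets of $V$, each of size at most $n$. If a $\theta$-random set contains a member of $\F$ with probability at most $1/2$, then $\F$ is generated by a family $\G$ with
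\[
\sum_{G\in\G}\Bigl(\frac{\theta}{L\log_2n}\Bigr)^{|G|}\le\frac12 .
\]
\end{theorem}

Put $\kappa=40L\log_2n$. Call $\F$ \emph{thin} if the hypothesis holds with $\theta=1/40$. A thin family is thus generated by a family with $\sum_G\kappa^{-|G|}\le1/2$. The generating sets are necessarily nonempty, and we may assume that each lies in a member of $\F$.

A family is \emph{intersecting} if any two of its members meet. The \emph{link} of a set $G$ in $\F$ is $\{F\setminus G:G\subseteq F\in\F\}$. The next lemma is in the spirit of the spread approximations of Kupavskii and Zakharov~\cite{KZ}.

\begin{lemma}\label{lem:approx}
Let $n\ge3$, and let $\F$ be a nonempty intersecting family of $n$-element subsets of $V$. Then $\F$ is generated by a family $\G$ of nonempty subsets of members of $\F$ such that $\sum_{G\in\G}\kappa^{-|G|}\le1$ and any two members of $\G$ of size at most $2$ meet.
\end{lemma}

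\begin{proof}
Call a subset $G$ of a member of $\F$ \emph{heavy} if $|G|\le2$ and its link is not thin. We claim that any two heavy sets $G,G'$, equal or not, meet. In particular, the empty set is not heavy.

The union of four independent $\frac1{40}$-random sets is $\theta$-random for some $\theta\le\frac1{10}$. So a $\frac1{10}$-random set contains a member of the link of a given heavy set with probability more than $15/16$. Colour $V$ uniformly at random with ten colours, and let $X,X'$ be the first two colour classes. With probability at least $1-\frac2{16}-\frac4{10}>0$, the set $X$ contains a member of the link of $G$ and avoids $G'$, while $X'$ contains a member of the link of $G'$ and avoids $G$. This gives two members of $\F$ whose intersection is $G\cap G'$, and the claim follows.

Start with $\G=\{\emptyset\}$. As long as $\G$ contains a set $G$ of size at most $2$ that is not heavy, apply Theorem~\ref{thm:PP} to its link, and replace $G$ by its unions with the generating sets obtained. The new family still generates $\F$, and $\sum_G\kappa^{-|G|}$ does not increase. Each step replaces a set by strictly larger ones, so the process ends. All remaining sets of size at most $2$ are heavy.
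\end{proof}

\section{Covering a Complete Set by Strategies}\label{sec:cover}

\subsection{The Upper Bound}

Since $\kappa=O(\log n)$, we can choose $n_0\ge3$ so that
\begin{equation}\label{eq:n0}
\kappa^3\le n-2\qquad\text{and}\qquad\kappa^n\le(n-2)!\qquad\text{for all }n\ge n_0 .
\end{equation}
As in the Hilton--Milner theorem~\cite{HM}, the delicate case will be that of a family that almost has a common element.

\begin{proposition}\label{prop:upper}
If $n\ge n_0$, then every Keller set $P$ on $n$ rounds, finite or infinite, has $\cov(P)\le(n-1)!+1$.
\end{proposition}

\begin{proof}
A covering by $N$ ordered sets is given by a colouring of $P$ with $N$ colours, together with an order for each colour. These data form a compact product of finite spaces, on which each pair of positions imposes a closed condition. So we may assume that $P$ is finite and nonempty.

The sets of cells used by the members of $P$ form an intersecting family. Take $\G$ as in Lemma~\ref{lem:approx}, so that $P=\bigcup_{G\in\G}P_G$. The ratios of consecutive terms of the sequence $\kappa^t(n-t)!$ increase with $t$. Its maximum over $3\le t\le n$ is therefore attained at an endpoint, and by \eqref{eq:n0} it is at most $(n-2)!$. Hence
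\begin{equation}\label{eq:large}
\sum_{G\in\G,\ |G|\ge3}(n-|G|)!\ \le\ (n-2)!\sum_{G\in\G}\kappa^{-|G|}\ \le\ (n-2)! .
\end{equation}
Also, $\G$ has at most $\kappa^2$ members of size $2$. If it has no member of size $1$, Lemma~\ref{lem:factorial} gives $\cov(P)\le(\kappa^2+1)(n-2)!\le(n-1)!$.

Suppose then that $\{v\}\in\G$, and relabel the rounds so that the cell $v$ lies in round $1$. Put $P'=P\setminus P_{\{v\}}$. Every member of $\G$ of size at most $2$ contains $v$. So $P'$ is covered by the sets $P_G$ with $|G|\ge3$, and \eqref{eq:large} gives
\begin{equation}\label{eq:rest}
\cov(P')\le(n-2)! .
\end{equation}
Call $(a_2(p),\dots,a_n(p))$ the \emph{tail} of $p$. There are three cases.

\medskip\noindent
\textbf{Case 1:} \emph{the tails of some $f,g\in P'$ agree in some rounds, but not in all.} Suppose that they agree in $c$ rounds and differ in $d$ rounds. Then $c+d=n-1$ and $1\le d\le n-2$.

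A position $p\in P_{\{v\}}$ shares a cell with $f$ and a cell with $g$, and neither cell is in round $1$. So either $p$ uses one of the $c$ cells common to the two tails, or it uses a cell of $f$ and a cell of $g$ in two distinct rounds among the $d$ others. Since $p$ also uses $v$, Lemma~\ref{lem:factorial} gives
\[
\cov(P_{\{v\}})\le c\,(n-2)!+d(d-1)(n-3)!\le(c+d-1)(n-2)!=(n-2)(n-2)! .
\]
Together with \eqref{eq:rest}, this gives $\cov(P)\le(n-1)!$.

\medskip\noindent
\textbf{Case 2:} \emph{at most one tail occurs in $P'$.} Then $P'$ is ordered, for any order with round $1$ last. Indeed, two members that first differ in a round other than $1$ have the same action there. Two members that differ only in round $1$ are separated there, because $P$ is a Keller set.

\medskip\noindent
\textbf{Case 3:} \emph{at least two tails occur in $P'$, and distinct tails differ in every round.} Two members of $P'$ with distinct tails must be separated in round $1$, so they have the same first action. Two members with equal tails also have the same first action, as we see by comparing both with a member whose tail is different. Hence $P'$ is ordered, for any order with round $1$ first. Members with different first replies are separated in round $1$. Members with the same first reply have the same tail, so all their actions agree.

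\medskip
In Cases 2 and 3 we obtain $\cov(P)\le\cov(P_{\{v\}})+1\le(n-1)!+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(i)]
By Lemma~\ref{lem:keller}, $Z$ is a Keller set. Apply Lemma~\ref{lem:factorial} with $G=\emptyset$, and Proposition~\ref{prop:upper}.
\end{proof}

\subsection{The Extremal Example}

In the following construction, the reply in round $1$ usually dictates the order of all the other rounds, which accounts for $(n-1)!$ strategies. On a small exceptional set, round $1$ has to be played last instead.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:cover}(ii)]
Put $N=(n-1)!$. Choose an integer $m>\max(N,2/\varepsilon)$ and let $k=Nm^2$. Fix a set $U\subseteq\A$ of size $m$. Assign to each letter of $\A$ a listing of $\{2,\dots,n\}$, so that every listing is assigned to $m^2$ letters.

The set $Z$ has one position for each vector of replies $b\in\A^n$. Call $b$ \emph{exceptional} if $b_2,\dots,b_n\in U$. In that case put
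\begin{equation}\label{eq:exc}
a_1=b_2+\dots+b_n
\end{equation}
and $a_2=\dots=a_n=0$. Otherwise put $a_1=0$, and let $\sigma=(\sigma_1,\dots,\sigma_{n-1})$ be the listing assigned to $b_1$. Let $r$ be the least index with $b_{\sigma_r}\notin U$. Put $a_{\sigma_j}=0$ for $j\le r$, and
\begin{equation}\label{eq:chain}
a_{\sigma_j}=b_1+b_{\sigma_{j-1}}\qquad\text{for }j>r .
\end{equation}

We check that the positions given by distinct vectors $b,b'$ are separated.
\begin{itemize}
\item Suppose that both are exceptional. They are separated in any round $i\ge2$ with $b_i\ne b'_i$. If there is no such round, they are separated in round $1$.
\item Suppose that only $b'$ is exceptional. They are separated in the round $\sigma_r$ defined by $b$.
\item Suppose that neither is exceptional. If $b_1\ne b_1'$, they are separated in round $1$. Otherwise they have the same listing $\sigma$. The action $a_{\sigma_j}$ is determined by $b_1,b_{\sigma_1},\dots,b_{\sigma_{j-1}}$, so they are separated in the first round of $\sigma$ in which their replies differ.
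\end{itemize}
Thus $Z$ is a minimal-size Keller set, and by Lemma~\ref{lem:keller} it is complete.

We single out $N+1$ classes of positions. The class $D_*$ consists of the exceptional ones. For each listing $\sigma$, the class $D_\sigma$ consists of those for which $\sigma$ is assigned to $b_1$ and $b_{\sigma_1}\notin U$. The reply vectors of each class form a Cartesian product whose factors all have at least $m$ elements. Equation \eqref{eq:exc} holds on $D_*$, and the equations \eqref{eq:chain} hold on $D_\sigma$ for $2\le j\le n-1$.

Say that an order $\pi$ \emph{fits} a class if, in each of these equations for the class, every round on the right comes before the round on the left. If $\pi$ fits $D_*$, then round $1$ is last. If $\pi$ fits $D_\sigma$, then round $1$ comes before $\sigma_2$, and deleting $1$ from $\pi$ leaves $\sigma$. So every order fits at most one class.

Suppose that $\pi$ does not fit a class $D$. Then one of its equations, say for $a_i$, involves a reply $b_l$ made after round $i$. Under any strategy $s$ in the order $\pi$, the action $a_i$ does not depend on $b_l$. Once the other replies are fixed, the equation therefore holds for at most one value of $b_l$. Hence
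\[
|D\cap Z(\pi,s)|\le|D|/m .
\]

Given $N$ pairs $(\pi,s)$, some class is fitted by none of the orders. At most a fraction $N/m<1$ of this class is covered, so $\cov(Z)\ge N+1$.

Finally, each $D_\sigma$ contains at most a fraction $1/N$ of $Z$, and a fraction $m/k\le1/m$ of $Z$ lies in no $D_\sigma$. Therefore $\val(Z)\le1/N+2/m\le1/N+\varepsilon$.
\end{proof}

\subsection{Application to Cube Tilings}

Keller~\cite{Ke} proved that any two distinct points of a cube tiling differ by a nonzero integer in some coordinate; see also~\cite{IP}.

\medskip
\begin{proof}[Proof of Corollary~\ref{cor:tiling}]
Regard $t\in\mathbb R^n$ as a position whose $i$th action is the fractional part of $t_i$ and whose $i$th reply is $\lfloor t_i\rfloor$. By Keller's result, a cube tiling is a Keller set. A set is $\pi$-ordered exactly when, on that set, the fractional part of $t_{\pi(j)}$ is a function of $t_{\pi(1)},\dots,t_{\pi(j-1)}$ for each $j$. So the ordered sets are the subsets of layered tilings, and Proposition~\ref{prop:upper} gives the first assertion.

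For the second, take $Z$ from Theorem~\ref{thm:cover}(ii), represent the letters by $0,\dots,k-1$, and put
\[
\Lambda_0=\bigl\{\bigl(b_i(p)+a_i(p)/k\bigr)_{i\in[n]}:p\in Z\bigr\},\qquad\Lambda=\Lambda_0+k\mathbb Z^n .
\]
Distinct points of $\Lambda$ differ by a nonzero integer in some coordinate, so their cubes are disjoint. There are $k^n$ cubes per period of volume $k^n$, and each is a union of half-open boxes of the grid $\frac1k\mathbb Z^n$. So $\Lambda$ is a cube tiling. A covering of $\Lambda$ by layered tilings restricts to a covering of $\Lambda_0$, and hence of $Z$, by ordered sets. It therefore has at least $(n-1)!+1$ members.
\end{proof}

\section{Winning Against a Random Opponent}\label{sec:random}

\subsection{Arbitrary Kraft Sums}

A complete set with $K(Z)>1$ is not a Keller set, and two of its members need not share a cell. We find shared cells by means of the local lemma~\cite{EL}, in the following form.

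\begin{lemma}\label{lem:LLL}
Consider finitely many events, each determined by a specified nonempty set of variables from an independent family. Suppose that, for each event $E$, the probabilities of the events sharing a variable with $E$, including $E$ itself, sum to at most $1/4$. Then with positive probability none of the events occurs.
\end{lemma}

This is the general local lemma with the weights $2\,\mathbb P(E)$.

Player~1 will simulate an attempt to fill in a table that no member of $Z$ matches. The attempt must fail, and she uses the point of failure to choose her last action. The procedure combines a potential of Erd\H os--Selfridge type~\cite{ES} with the device, familiar from decision tree complexity~\cite{BI}, of querying a whole certificate at a time.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:kraft}(i)]
Put $K=K(Z)\ge1$ and $\lambda=1+1/n$.

\medskip\noindent
\textbf{Step 1: a random procedure.}
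Given a partly filled table, call $p\in Z$ \emph{alive} if it agrees with the table on all the filled cells that it uses. Let $u(p)$ be the number of unfilled cells that $p$ uses. We start with the empty table and keep $u(p)\ge1$ for all alive $p$. A reply is \emph{forbidden} at an unfilled cell if entering it would produce an alive position with $u(p)=0$. The cell is \emph{critical} if at least $k/(n+1)$ replies are forbidden there.

The procedure runs in stages. At the start of a stage, choose by a fixed rule an alive position $q$ such that
\begin{equation}\label{eq:LLL}
\sum_{p\sim q}k^{-u(p)}>\frac14 .
\end{equation}
Here $p\sim q$ means that $p$ is alive and shares an unfilled cell with $q$. To see that $q$ exists, fill the rest of the table independently and uniformly. An alive $p$ matches the result with probability $k^{-u(p)}$, and by Lemma~\ref{lem:keller} some alive $p$ always matches it. So the hypothesis of Lemma~\ref{lem:LLL} fails for these events.

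Now visit the unfilled cells of $q$ in increasing order of their rounds. If the current cell is critical, halt. Otherwise enter a reply chosen uniformly among those not forbidden. Each reply is then chosen with probability at most $\lambda/k$.

A stage fills at most one cell in each round, and a stage that does not halt fills at least one cell. So the procedure eventually halts at a critical cell.

\medskip\noindent
\textbf{Step 2: the number of stages.}
Let $w(p)=(\lambda/k)^{u(p)}$ if $p$ is alive and the procedure has not halted, and let $w(p)=0$ otherwise. Visiting a cell does not increase $w(p)$ in conditional expectation. Put
\[
\Phi=\sum_{p\in Z}u(p)\,w(p).
\]
After a stage, either all the weights are zero, or $u(p)$ has dropped by at least $1$ for each $p\sim q$. So the conditional expectation of $\Phi$ after the stage is at most $\Phi-\sum_{p\sim q}w(p)$, which is at most $\Phi-1/4$ by \eqref{eq:LLL}.

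Initially $\Phi=nK\lambda^n<enK$, and $\Phi$ is never negative. The expected number of stages is therefore less than $4enK<11nK$. Call a run of the procedure \emph{short} if it has at most $M=\lfloor22nK\rfloor$ stages. By Markov's inequality, the run is short with probability at least $1/2$.

\medskip\noindent
\textbf{Step 3: patterns.}
Let $R$ be a short run, and let $b$ be a forbidden reply at the cell where $R$ halts. Choose a position $p(R,b)\in Z$ that makes $b$ forbidden. It uses the halting cell, with reply $b$, and it agrees with the table on its other $n-1$ cells.

Let $\pi(1),\dots,\pi(n-1)$ be the rounds of those cells, in the order in which they were filled, and let $t_1\le\dots\le t_{n-1}$ be the corresponding stages. Let $\pi(n)$ be the round of the halting cell. Call $(\pi,t_1,\dots,t_{n-1})$ the \emph{pattern} of $(R,b)$. The number of possible patterns is at most
\[
n!\binom{M+n-2}{n-1}\le n\,(23nK)^{n-1}.
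\]

\medskip\noindent
\textbf{Step 4: a strategy for each pattern.}
Given a pattern, Player~1 plays in the order $\pi$ and simulates the procedure privately. Suppose that she has made $j-1$ moves, where $j<n$, and that the simulation is about to fill a cell $(\pi(j),a)$ in stage $t_j$. She then plays $a$ and enters her opponent's reply in that cell, provided that the reply is not forbidden. She draws all other entries herself. If the simulation halts at a cell $(\pi(n),a)$ after she has made $n-1$ moves, she plays $a$. If one of the first $n-1$ replies is forbidden, or the simulation halts in any other way, she finishes the game arbitrarily.

Let $(R,b)$ have this pattern. Each of the $n-1$ entries supplied by the opponent has probability $1/k$, compared with at most $\lambda/k$ in the procedure. So the event that the simulation follows $R$ and the last reply is $b$ has probability at least $\lambda^{-(n-1)}\mathbb P(R)/k$. On this event the game ends in $p(R,b)\in Z$. For a fixed pattern, these events are disjoint.

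Every short run has at least $k/(n+1)$ forbidden replies at its halting cell. Summed over all patterns, her winning probabilities are therefore at least
\[
\sum_{R\text{ short}}\frac{k}{n+1}\cdot\frac{\mathbb P(R)}{ek}\ge\frac1{2e(n+1)} .
\]
Since $2en(n+1)\le33^{n-1}$ for $n\ge2$, and $23\cdot33<800$, some pattern wins with probability at least $(800nK)^{-(n-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}(ii)]
Let $m$ be the largest integer with $4n^2m\ln m\le K$. For fixed $n$, it has order $K/\ln K$. Put $k=m^n$ and $\theta=2nm^{1-n}\ln k$. Then $\theta<1$ for large $K$. Fix a set of $m$ letters. Among the positions whose actions all lie in this set, place each in $Z$ independently with probability $\theta$.

Only $nm$ cells are relevant. Each of the $k^{nm}$ tables on these cells is matched by $m^n$ candidate positions. So $Z$ fails to be complete with probability at most $k^{nm}e^{-\theta m^n}=k^{-nm}$. By Markov's inequality, $K(Z)\le2\theta m^n\le K$ with probability at least $1/2$.

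To compute the value, it suffices to consider strategies that use only the chosen $m$ letters. There are at most $n!\,m^{2k^{n-1}}$ such pairs $(\pi,s)$. For each of them, $|Z\cap Z(\pi,s)|$ is binomial with mean
\[
\mu=\theta k^n=2n^2m\,k^{n-1}\ln m .
\]
By Chernoff's bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}$. The product $n!\,m^{2k^{n-1}}e^{-\mu/3}$ tends to $0$ as $m\to\infty$. So for large $K$ there is a complete $Z$ with $K(Z)\le K$ and $\val(Z)\le2\theta\le K/m^n$, which is the required bound.
\end{proof}

\subsection{Small Alphabets}

In this subsection, entropies $H$ are taken to base $k$. We need an entropy form of the local orthogonality inequality~\cite{Fr}, which plays the role of Kraft's inequality for Keller sets.

\begin{lemma}\label{lem:entropy}
A random member $p$ of a finite Keller set, with any distribution, satisfies $H(p)\le\sum_iH(b_i\mid a_i)$.
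\end{lemma}

\begin{proof}
Let $\mu_i(\cdot\mid a)$ be the law of $b_i$ given $a_i=a$, chosen arbitrarily when this event has probability zero. Fill each cell $(i,a)$ independently according to $\mu_i(\cdot\mid a)$. At most one member of the set matches the resulting table, so
\[
\sum_p\prod_i\mu_i\bigl(b_i(p)\mid a_i(p)\bigr)\le1 .
\]
Gibbs' inequality now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $p$ be uniform on $Z$. For an order $\pi$, let $h_j$ denote the entries of $p$ in the rounds $\pi(1),\dots,\pi(j-1)$. Let $\alpha_j$ and $\beta_j$ be the averages, over all $\pi$, of
\[
H(a_{\pi(j)}\mid h_j)\qquad\text{and}\qquad H(b_{\pi(j)}\mid a_{\pi(j)},h_j),
\]
and put $B_j=\beta_1+\dots+\beta_j$. By the chain rule, $\sum_j\alpha_j=n-B_n$.

Let Player~1 draw her $j$th action from the conditional law of $a_{\pi(j)}$ given the history, as long as the history extends to a member of $Z$. Since $|Z|=k^n$, she wins with probability $\mathbb E\prod_j\mathbb P(a_{\pi(j)}\mid h_j)$. By Jensen's inequality, this is at least $k^{-\sum_jH(a_{\pi(j)}\mid h_j)}$. Choosing the best $\pi$ gives $\val(Z)\ge k^{B_n-n}$. It remains to show that $B_n\ge n/e$.

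Apply Lemma~\ref{lem:entropy} to the remaining $n-j+1$ rounds, conditionally on $h_j$, and average over $\pi$. Since every $\alpha_l$ is at most $1$, we get
\[
(n-j+1)\beta_j\ \ge\ n-\sum_{l<j}(\alpha_l+\beta_l)\ \ge\ n-j+1-B_{j-1}.
\]
For $j<n$ this can be written as
\[
\frac{B_j}{n-j}\ge\frac{B_{j-1}}{n-j+1}+\frac1{n-j}.
\]
Let $r=\lfloor n/e\rfloor\ge1$. Summing over $j\le n-r$ gives
\[
B_n\ge B_{n-r}\ge r\sum_{l=r}^{n-1}\frac1l=r\int_r^n\frac{dt}{\lfloor t\rfloor}\ge r\Bigl(\frac{n/e-r}{r}+\int_{n/e}^n\frac{dt}t\Bigr)=\frac ne .
\]
\end{proof}

\begin{remark}
The last optimization is the one that appears in the classical secretary problem. We do not know the best exponent for a fixed alphabet.
\end{remark}

\section{Further Discussion}\label{sec:further}

So far the order has been fixed before the play. Suppose instead that Player~1 chooses each round after seeing the previous replies. The subsets of the outcome sets of such strategies will be called \emph{adaptive}. Explicitly, on no rounds every set is adaptive. Otherwise, a set is adaptive if all its members use some cell $(i,a)$ and, for each $b$, the members with $b_i=b$ form an adaptive set on the remaining rounds. This freedom removes the factorial growth, but the growth remains at least exponential.

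\begin{proposition}\label{prop:adaptive}
Let $n\ge2$. Every finite Keller set on $n$ rounds, and so every complete minimal-size set, is a union of at most $(40L\log_2n)^n$ adaptive sets. Some complete minimal-size set over $\{0,1\}$ needs at least $(4/3)^{\lfloor n/3\rfloor}$ of them.
\end{proposition}

\begin{proof}
Keep $\kappa=40L\log_2n$ fixed. We show by induction on $r\le n$ that a nonempty finite Keller set $P$ on $r$ rounds is a union of at most $\kappa^r$ adaptive sets. The case $r=0$ is trivial.

For $r\ge1$, the sets of cells used by the members of $P$ form an intersecting family. This family is thin, because two disjoint sets cannot both contain a member of it. Take a generating family $\G$ with $\sum_G\kappa^{-|G|}\le1/2$. Split $P_G$ according to the replies in the rounds of $G$. By induction, each part is a union of $\lfloor\kappa^{r-|G|}\rfloor$ sets, possibly empty, that are adaptive on the other rounds. Taking one set from each part gives an adaptive set, in which the rounds of $G$ are played first. Hence $P$ is a union of at most $\sum_G\kappa^{r-|G|}\le\kappa^r$ adaptive sets.

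For the lower bound we use the three-round process of Ara\'ujo--Feix and Baumeler--Wolf (see~\cite{BW,DS}):
\[
a_1=b_3(1-b_2),\qquad a_2=b_1(1-b_3),\qquad a_3=b_2(1-b_1).
\]
Its eight positions form a Keller set, and no cell is used by more than six of them.

Let $\nu(P)$ be the largest size of an adaptive subset of $P$. For sets on disjoint rounds we have $\nu(P\times Q)\le\nu(P)\nu(Q)$, by induction on the total number of rounds. Indeed, suppose that a largest adaptive subset of $P\times Q$ begins with a cell $(i,a)$ in a round of $P$, say. Let $P^b$ consist of the members of $P$ with $(a_i,b_i)=(a,b)$, with round $i$ deleted. Then
\[
\nu(P\times Q)\le\sum_b\nu(P^b\times Q)\le\nu(Q)\sum_b\nu(P^b)\le\nu(P)\nu(Q).
\]
Take the product of $\lfloor n/3\rfloor$ copies of the example, with action $0$ and an arbitrary reply in any remaining rounds. This is a minimal-size Keller set, and each adaptive subset contains at most a fraction $(3/4)^{\lfloor n/3\rfloor}$ of it.
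\end{proof}

\begin{remark}
Two questions remain open. First, we do not know whether Theorem~\ref{thm:cover}(i) holds with $n_0=3$. Second, we do not know whether the upper bound in Proposition~\ref{prop:adaptive} can be replaced by $C^n$. The gap there resembles the one between the bound of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ} and the sunflower conjecture. A proof of that conjecture has recently appeared in a preprint (see the account in~\cite{CD}), but we have not been able to deduce the adaptive bound from it.
\end{remark}

\end{document}
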